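# Entropy conditions for the rate of the maximum likelihood estimator in observation-driven models with a hidden threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study count models whose hidden variable obeys $X_{k+1}=aX_k+Y_k$ and whose conditional laws have uniformly exponential tails. Let $h$ be the entropy rate of the counts. All results hold for $a$ outside a fixed set of Hausdorff dimension zero, which contains the algebraic numbers. For positive, piecewise Hölder observation kernels, the stationary law of $X_k$ has a density if $h>\ln(1/a)$ and is singular if $h<\ln(1/a)$. We then let the kernel jump between two smooth regimes at an unknown level $\tau$ of the hidden variable. For almost every $\tau$, the maximum likelihood estimator (MLE) of $(a,\tau)$ converges at rate $n$ in the first case. In the second case, the attainable rate for $\tau$ is polynomially slower, and it falls below any given power of $n$ when $a$ is small enough.

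## 1 Introduction

In an observation-driven model [5], the law of each observation depends on a hidden variable that is updated deterministically from the data. Douc, Roueff and Sim [7], extending [6], proved ergodicity and convergence of the MLE when this law also depends on the parameter. One of their examples places a threshold on the hidden variable. Their conditions require continuity, which excludes a change of regime at the threshold, and they give no rate.

In threshold autoregressions, a change of regime is located at rate $n$, provided the threshold variable has a positive density at the threshold [3]. Slower rates arise for nonstationary threshold variables [2]. In the count model of [15], the threshold is an integer level of the observed count. The hidden variable of a count model fits none of these settings. All its transition laws are discrete, so it is not even clear that its stationary law has a density.

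We have three examples in mind. The usual recursion $\tilde X_{k+1}=\omega+a\tilde X_k+bY_k$ becomes $X_{k+1}=aX_k+Y_k$ on writing $\tilde X_k=\omega/(1-a)+bX_k$. We always use this scale.

**Example 1 (Threshold INGARCH model [7]).** Given the past, $Y_k$ is Poisson with mean $\alpha+\beta(X_k\wedge\tau)$.

**Example 2 (Switching INGARCH model).** Given the past, $Y_k$ is Poisson with mean $\alpha+\beta X_k$ if $X_k\le\tau$, and with mean $\lambda\ne\alpha+\beta\tau$ otherwise.

**Example 3 (Binary model).** Given the past, $Y_k$ is Bernoulli with mean $p(X_k)$. The stationary law of $X_k$ is called a place-dependent Bernoulli convolution.

We show that one inequality, $h>\ln(1/a)$, governs both the existence of a density and the rate at which a hidden threshold can be estimated. Since $-h$ is the limit of the maximized normalized log-likelihood, the inequality can be checked consistently from the data.

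For independent counts, the density problem is classical. Solomyak [14] solved it for almost every Bernoulli convolution. Shmerkin [13], building on Hochman [8], reduced the exceptional set to dimension zero, and the preprints [16, 17] treat rational and algebraic parameters. For dependent digits, Jordan and Rapaport [9] computed the dimension. The closest result on densities that we know is due to Bárány, Simon, Solomyak and Śpiewak [1]. It requires transversality, which in Example 3 confines it to almost every $a$ below about $0.668$. Theorem 1 below needs no transversality and allows unbounded counts and discontinuous kernels.

As in Saglietti, Shmerkin and Solomyak [11], we write the stationary law as a mixture of convolutions, and we use their dimension theorem together with the smoothing argument of [13]. The mixture comes from cut times, in the spirit of [4]. Estimation raises a further difficulty: the density is needed at the single point $\tau$, on which the stationary law itself depends. We handle this by comparing nearby parameters, an idea also used in [1]. The last step follows the outline of Chan [3].

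We do not treat the exceptional values of $a$ or the case $h=\ln(1/a)$. Nor do we treat unbounded conditional means, such as that of the NBIN-GARCH model in [7].

Section 2 fixes the notation and Section 3 states the results. Section 4 returns to the examples, and Section 5 contains the proofs.

## 2 Definitions and notation

Let $\{0,1\}\subset\mathsf Y\subset\mathbb Z_+$, and let $G$ be a probability kernel from $\mathbb R_+$ to $\mathsf Y$ with mass function $g(x;y)$. For $a\in(0,1)$, the model is
$$
Y_k\mid (X_j)_{j\le k},(Y_j)_{j<k}\sim G(X_k;\cdot),\qquad X_{k+1}=aX_k+Y_k. \tag{1}
$$
We set $\chi=\ln(1/a)$. For a word $w=(w_1,\dots,w_n)$ of counts, let
$$
v(w)=\sum_{j=1}^n a^{n-j}w_j,\qquad \psi_w(x)=a^nx+v(w).
$$
We write $H$ for Shannon entropy and $\|u\|$ for the distance from a real number $u$ to $\mathbb Z$.

In the following assumptions, $D\ge2$ is a constant and $\bar g(y)=De^{-y/D}$. For a word, $\bar g(w)=\prod_j\bar g(w_j)$.

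**(A-1)** There is a positive function $\underline g$ on $\mathsf Y$ such that $\underline g(y)\le g(x;y)\le\bar g(y)$ for all $x$ and $y$.

**(A-2)** There is a set $\mathsf T$ of at most $D$ points such that $|g(x;y)-g(x';y)|\le\bar g(y)|x-x'|^{1/D}$ whenever $[x,x']\cap\mathsf T=\emptyset$.

If $(X_k)$ has a unique stationary law $\pi$, we set
$$
h=\int H(G(x;\cdot))\,\pi(dx).
$$

**Definition.** The *exceptional set* $\mathsf E$ consists of those $a\in(0,1)$ for which one of the following properties fails.

**(E-1)** For every $M$ there is $K$ such that $|P(a)|\ge a^{Kn}$ for all $n\ge1$ and all nonzero integer polynomials $P$ of degree less than $n$ with coefficients in $[-M,M]$.

**(E-2)** There is $\eta>0$ with the following property. For every $N\ge1$ there is $\sigma>0$ such that, for all large $n$ and all $u\in[1,a^{-N}]$,
$$
\#\{0\le i<n:\ \|ua^{-Ni}\|\ge\sigma\}\ge\eta n.
$$

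This set does not depend on $G$.

## 3 Main results

### 3.1 The stationary law

**Lemma 1.** The set $\mathsf E$ has Hausdorff dimension zero.

**Theorem 1.** Assume (A-1), (A-2) and $a\notin\mathsf E$. Then $(X_k)$ has a unique stationary law $\pi$, and the following assertions hold.

(i) If $h>\chi$, then $\pi$ has a density $f$. Moreover, $\int|f(x+\delta)-f(x)|\,dx\le C|\delta|^c$ for some $C,c>0$.

(ii) If $h<\chi$, then $\pi$ is singular with respect to Lebesgue measure.

### 3.2 Convergence of the MLE

Let $\theta=(a,\tau,\vartheta)$ range over $\Theta=[a_1,a_2]\times[\tau_1,\tau_2]\times\Xi$. Here $0<a_1<a_2<1$, $0<\tau_1<\tau_2$, and $\Xi$ is a compact metric space. Given positive mass functions $f_0^\vartheta(x;\cdot)$ and $f_1^\vartheta(x;\cdot)$ on $\mathsf Y=\mathbb Z_+$, put
$$
g^\theta(x;y)=f_0^\vartheta(x;y)\mathbf 1_{\{x\le\tau\}}+f_1^\vartheta(x;y)\mathbf 1_{\{x>\tau\}}.
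$$
The observations are stationary with parameter $\theta_\star=(a_\star,\tau_\star,\vartheta_\star)\in\Theta$. We use the following assumptions.

**(B-1)** For all values of the arguments, $f_i^\vartheta(x;y)\le\bar g(y)$ and $|\ln f_i^\vartheta(x;y)-\ln f_{i'}^{\vartheta'}(x';y)|\le D(1+y)$.

**(B-2)** The functions $f_i^\vartheta(x;y)$ and $\partial_x\ln f_i^\vartheta(x;y)$ are continuous in $(\vartheta,x)$, and $|\partial_x\ln f_i^\vartheta(x;y)|\le D(1+y)$.

**(B-3)** $f_0^{\vartheta_\star}(\tau_\star;\cdot)\ne f_1^{\vartheta_\star}(\tau_\star;\cdot)$.

After enlarging $D$, the first two assumptions imply (A-1) and (A-2) for every $\theta$, with common constants. The log-likelihood with initial state $0$ is
$$
\mathsf L_n(\theta)=\sum_{k=1}^n\ln g^\theta\Big(\sum_{j=1}^{k-1}a^{j-1}Y_{k-j};\,Y_k\Big).
$$
It is discontinuous, so we call MLE any measurable $\hat\theta_n=(\hat a_n,\hat\tau_n,\hat\vartheta_n)$ with $\mathsf L_n(\hat\theta_n)\ge\sup_\Theta\mathsf L_n-1$. Let $\Theta_\star$ be the set of $\theta=(a_\star,\tau_\star,\vartheta)$ such that $g^\theta=g^{\theta_\star}$.

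**Theorem 2.** Assume (B-1)–(B-3) and $a_\star\notin\mathsf E$. Almost surely, $\operatorname{dist}(\hat\theta_n,\Theta_\star)\to0$ and $n^{-1}\mathsf L_n(\hat\theta_n)\to-h$.

### 3.3 Rates

We call a positive sequence $(\delta_n)$ *undetectable* if the total variation distance between the stationary laws of $(Y_1,\dots,Y_n)$ under $\theta_\star$ and $(a_\star,\tau,\vartheta_\star)$ tends to zero, uniformly over $|\tau-\tau_\star|\le\delta_n$. No estimator of the threshold can then have error $o_P(\delta_n)$ uniformly over these parameters.

**Theorem 3.** Assume (B-1) and (B-2), and fix $\vartheta_\star$ and $a_\star\notin\mathsf E$. For Lebesgue-almost every $\tau_\star$ satisfying (B-3), the following assertions hold, with $h$ and $\chi$ evaluated at $\theta_\star$.

(i) If $h>\chi$, then
$$
|\hat a_n-a_\star|+|\hat\tau_n-\tau_\star|=O_P(1/n),
$$
and every sequence $\delta_n=o(1/n)$ is undetectable.

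(ii) If $h<\chi$, then $(n^{-1+\epsilon})$ is undetectable for some $\epsilon>0$.

(iii) For each $\kappa\in(0,1)$ there is $a_0>0$, depending only on $\kappa$ and $D$, such that $(n^{-\kappa})$ is undetectable if $a_\star<a_0$.

**Remark.** No identifiability or Fisher information condition is imposed on $\vartheta$. In case (i), the memory parameter $a$ is also estimated at rate $n$, because it determines which observations belong to each regime.

## 4 Examples

### 4.1 The threshold and switching INGARCH models

Let $\alpha,\lambda>0$ and $\beta\ge0$ range over compact sets. In Example 1, the conditional mean is Lipschitz and lies in an interval $[\lambda_1,\lambda_2]\subset(0,\infty)$. Hence (A-1) and (A-2) hold, and Theorem 1 applies.

In Example 2, let $\vartheta=(\alpha,\beta,\lambda)$. Take for $f_0^\vartheta(x;\cdot)$ the Poisson law with mean $\alpha+\beta s(x)$, where $s\ge0$ is smooth, equals $x$ on $[0,\tau_2]$, and is eventually constant. This leaves the model unchanged and gives (B-1)–(B-3). Hence all three theorems apply.

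The entropy of the Poisson law $\mathcal P(\lambda)$ increases with $\lambda$. If the conditional means lie in $[\lambda_1,\lambda_2]$, then
$$
H(\mathcal P(\lambda_1))\le h\le H(\mathcal P(\lambda_2)).
$$
Both cases of the theorems therefore occur. For instance, $\lambda_1\ge1$ gives $h\ge1$, so $h>\chi$ whenever $a>1/e$.

### 4.2 The binary model

Let $p$ be Hölder continuous with values in $[\frac12-\rho,\frac12+\rho]$, where $\rho<\frac12$. Theorem 1 applies with $\mathsf Y=\{0,1\}$. Since $h\ge-\ln(\frac12+\rho)$, there is a density for every $a\in(\frac12+\rho,1)\setminus\mathsf E$.

## 5 Postponed proofs

The positive constants $C$ and $c$ may change from line to line.

### 5.1 Proof of Lemma 1

**Step 1: (E-1).** We argue as in [8]. Fix $M$ and $[\underline a,\bar a]\subset(0,1)$. After division by a power of the variable, the polynomials in (E-1) belong to a compact family of power series whose constant terms have modulus at least one. Each such series has at most $k$ zeros in the disc of radius $(1+\bar a)/2$, for some fixed $k$. On $[\underline a,\bar a]$, its modulus is at least $c(1\wedge d)^k$, where $d$ is the distance to these zeros.

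The parameters that violate the inequality in (E-1), for given $K$ and large $n$, are thus covered by $k(2M+1)^n$ intervals of length $C\bar a^{(K-1)n/k}$. Those that violate it for infinitely many $n$ form a set of dimension $O(1/K)$. A transcendental parameter for which no $K$ works belongs to all these sets.

**Step 2: (E-2).** This is the Erdős–Kahane argument (see [10]); we check that it is uniform in $N$. Fix $\beta_0>1$ and suppose that $1/a\in[\beta_0,\beta_0^2]$. Put $B=a^{-N}$ and $B_0=\beta_0^N$. Write $uB^i=k_i+e_i$, with $k_i$ a nearest integer. For large $i$,
$$
|k_{i+2}-k_{i+1}^2/k_i|\le5B_0^4\max(|e_i|,|e_{i+1}|,|e_{i+2}|).
$$
Given $k_i$ and $k_{i+1}$, there are at most $6B_0^4$ choices for $k_{i+2}$. There is only one if the three errors are smaller than $\sigma=1/(10B_0^4)$. Also, $(k_i)_{i<n}$ determines $B$ to within $CB_0^{-n}$.

Let $H_2$ be the binary entropy function. For small $\eta$, the parameters for which (E-2) fails at $(\eta,N)$ therefore have dimension at most
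$$
12\eta+\frac{H_2(3\eta)+3\eta\ln6}{\ln\beta_0}.
$$
Take the union over $N$ and let $\eta\to0$. ∎

### 5.2 Ergodicity

From now on, the parameter $a$ that generates the data is not in $\mathsf E$. Put $\kappa_0=\underline g(0)\wedge\underline g(1)$. The constants in Lemmas 2 and 3 depend only on $a$, $D$ and $\underline g$.

**Lemma 2.** Let $(Y_k)$ be any process whose conditional probabilities given the past satisfy $\mathbb P(Y_k=y\mid\text{past})\le\bar g(y)\wedge(1-\kappa_0)$. There is $\gamma\in(0,1/D]$ such that, for every interval $I$,
$$
\mathbb P\big(v(Y_0,\dots,Y_{n-1})\in I\big)\le C(|I|+a^n)^\gamma. \tag{2}
$$

*Proof.* Choose $M$ with $\sum_{y>M}\bar g(y)\le\kappa_0/2$, and take $K$ from (E-1). We may assume $|I|<1$. Let $l\le n$ be maximal with $a^{Kl}>|I|$, and condition on the first $n-l$ counts.

Once the positions and values of the remaining counts larger than $M$ are specified, (E-1) leaves at most one word leading to $I$. Summing over these specifications bounds the probability by
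$$
\Big(1-\kappa_0+\sum_{y>M}\bar g(y)\Big)^l\le(1-\kappa_0/2)^l. \qquad ∎
$$

We realize (1) as $Y_k=Q(X_k,U_k)$, with independent uniform variables $U_k$. To define $Q(x,\cdot)$, divide $[0,1)$ into intervals of lengths $\underline g(y)$, $y\in\mathsf Y$, followed by intervals of lengths $g(x;y)-\underline g(y)$. Assign the value $y$ to the two corresponding intervals.

By (A-2), for an interval $I$ disjoint from $\mathsf T$,
$$
\mathbb P\big(Q(\cdot,U_k)\text{ is not constant on }I\big)\le C|I|^\gamma. \tag{3}
$$
By (A-1), $\sup_xQ(x,U_k)\le\bar Y_k$, where the $\bar Y_k$ are i.i.d., have an exponential moment, and vanish with positive probability.

**Lemma 3.** Run two chains from $x$ and $x'$ with the same uniforms. The probability that their counts differ at some time $k\ge n$ is at most $C(1+|x-x'|)e^{-cn}$. If $|x-x'|\le1$, their counts never differ with probability at least $c$.

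*Proof.* Suppose first that $|x-x'|\le1$. By (2) and (3), the first disagreement occurs at time $k$ with probability at most $Ca^{\gamma k}$.

With probability $(2\kappa_0)^R$, the first $R$ uniforms fall in a set on which $Q$ produces a fair bit regardless of the state. Lemma 2 still applies conditionally on this event. The conditional probability of any disagreement is then at most $C\sum_{k\ge R}a^{\gamma k}$, which is below $1/2$ for large $R$. This proves the second assertion.

The distance between the chains is dominated by the solution of $d_{k+1}=ad_k+\bar Y_k$ with $d_0=|x-x'|$. This recursion has a geometric drift, and a fixed number of zeros brings it from any bounded set into $[0,1]$. It thus stays above $1$ throughout $(k/2,k)$ with probability at most $C(1+d_0)e^{-ck}$.

Starting from distance at most $1$, let $S$ be the first time after a disagreement at which the distance is again at most $1$. We have shown that $\mathbb P(S=k)\le Ce^{-ck}$ and $\mathbb P(S<\infty)\le1-c$. Hence $\mathbb E[e^{sS};S<\infty]\le1-c/2$ for small $s>0$. Summing over successive cycles, and adding the time needed to reach distance $1$, proves the first assertion. ∎

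We record some consequences. The laws of $X_n$ form a Cauchy sequence in the Prokhorov metric, and their limit $\pi$ does not depend on the starting point. It has an exponential moment, and (2) gives
$$
\pi(I)\le C|I|^\gamma. \tag{4}
$$
The transition kernel is therefore continuous $\pi$-almost everywhere, so $\pi$ is stationary. Lemma 3 gives uniqueness and geometric $\beta$-mixing of the stationary counts.

Coupling with a stationary chain and using (4), we also obtain
$$
\sup_z|\mathbb P_x(X_n\le z)-\pi([0,z])|\le C(1+x)e^{-cn}, \tag{5}
$$
$$
-\frac1N\sum_{k<N}\ln g(X_k;Y_k)\to h\quad\text{in }L^1(\mathbb P_x),\text{ uniformly for bounded }x. \tag{6}
$$
For (6), the difference between the coupled summands tends to zero in probability. They are uniformly integrable because $\sum_yg(x;y)^{1/2}\le\sum_y\bar g(y)^{1/2}$. The ergodic theorem then applies to the stationary chain.

### 5.3 Sums of independent blocks

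We use two published results.

**(R-1)** [11, Theorems 1.2 and 1.3]. Let $\lambda\in(0,1)$, and let $m_i$ be finitely many finitely supported laws with $H(m_i)>\ln(1/\lambda)$. For a sequence $\omega$ of indices, let $\xi_j\sim m_{\omega_j}$ be independent. Suppose that distinct choices of the first $n$ atoms always give values of $\sum_{j<n}\lambda^j\xi_j$ at distance at least $e^{-Cn}$. Then, for almost every $\omega$ under any ergodic shift-invariant law, $\sum_j\lambda^j\xi_j$ has a law of exact dimension one.

**(R-2)** [12]. Let $(\Phi_n)$ be a subadditive sequence of continuous functions on a compact dynamical system. Then $\lim n^{-1}\max\Phi_n$ is the supremum of $\lim n^{-1}\int\Phi_n$ over the ergodic invariant laws.

Fix $N$ and put $b=a^N$. Let $\mathcal M$ be a finite set of finitely supported laws on $v(\mathsf Y^N)$. Let $\rho'>0$ satisfy $(1-\rho')H(\mu)>N\chi$ for all $\mu\in\mathcal M$.

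Consider $\sum_{i<n}b^i\xi_i$, where the $\xi_i$ are independent and each is either *blank*, meaning identically zero, or has its law in $\mathcal M$. Divide the indices into consecutive windows of length $l$. A complete window is *poor* if it contains more than $\rho'l$ blanks.

**Lemma 4.** For every $\epsilon>0$ there is $\epsilon_1>0$ such that the following holds for every $l$, with constants $C,c$ that may depend on $l$. If the poor windows have total length at most $\epsilon_1n$, then the sum falls in any given union of at most $e^{-\epsilon n}b^{-n}$ intervals of length $b^n$ with probability at most $Ce^{-cn}$.

*Proof.* **Step 1: no poor windows.** Regard the possible windows as the letters of a finite alphabet. For a sequence of letters, let
$$
\Phi_k=klN\chi-H\Big(\Big\lfloor b^{-kl}\sum_{i<kl}b^i\xi_i\Big\rfloor\Big).
$$
The sums are uniformly bounded, so the chain rule shows that $\Phi_k+C$ is subadditive. By (E-1) and (R-1), $\Phi_k/k\to0$ almost surely under every ergodic law. By (R-2), $\max\Phi_k=o(k)$.

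The sum over $k$ windows occupies $O(b^{-kl})$ grid intervals of length $b^{kl}$. Call such an interval heavy if its probability exceeds $e^{\epsilon kl/4}b^{kl}$. The entropy bound shows that the heavy intervals have total probability at most $\epsilon'$, where $\epsilon'>0$ can be made arbitrarily small by increasing $k$.

Now group the windows $k$ at a time, and condition on which groups have their rescaled sum in a heavy interval. Except with probability $Ce^{-cn}$, their proportion is at most $2\epsilon'$. The groups remain independent under this conditioning.

Write $\mathcal Q(\xi,r)=\sup_{|I|=r}\mathbb P(\xi\in I)$. For independent $\xi,\xi'$ with $\xi'$ bounded,
$$
\mathcal Q(\xi+b^m\xi',b^{m+m'})\le C\,\mathcal Q(\xi,b^m)\,\mathcal Q(\xi',b^{m'}).
$$
Iterating over the groups bounds the conditional probability of any interval of length $b^n$ by
$$
C_k\,C^{n/(kl)}e^{\epsilon n/4}b^{(1-2\epsilon')n}\le C_k\,e^{\epsilon n/2}b^n,
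$$
for large $k$. The conclusion follows, even for unions of $e^{-3\epsilon n/4}b^{-n}$ intervals.

**Step 2: the general case.** Replace every variable in a poor window by an independent one with a fixed law from $\mathcal M$. The difference between the old and new sums takes at most $C_{\mathcal M}^{\epsilon_1n}$ values. Choose $\epsilon_1$ so that $C_{\mathcal M}^{\epsilon_1}\le e^{\epsilon/4}$, and apply Step 1. ∎

### 5.4 Proof of Theorem 1

We need a uniform version of assertion (i). For an interval $J$, let $\mathcal G_J$ be the set of kernels that satisfy (A-1) and (A-2) with the same $D$ and $\underline g$ as $G$, and that equal $G$ at states outside $J$.

**Proposition 5.** Suppose that $h>\chi$ for $G$. Every $\tau_0>0$ has a neighborhood $J$ such that the conclusion of Theorem 1(i) holds for all kernels in $\mathcal G_J$, with common constants.

*Proof.* Choose an integer $K$ and $\epsilon_0>0$ with $(1-2/K)(h-2\epsilon_0)>\chi$. Put $\rho=\min(1/K,\eta/2)$, with $\eta$ from (E-2). We shall choose, in this order, $\zeta$ small, $M$ large, $r$ small, $N$ large and $J$ short.

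**Step 1: a family of block laws.** Divide $[0,M)$ into intervals of length $r$, called *inner cells*. Call $[M,\infty)$ the *outer cell*.

For an inner cell $\mathsf c$ and $w\in\mathsf Y^N$, consider the blocks of $N$ uniforms that produce $w$ from every starting point in $\mathsf c$, under every kernel in $\mathcal G_J$. This set has positive measure by the construction of $Q$. If its measure exceeds $e^{-N(h-\epsilon_0)}$, trim it to that measure. Call the result $\mathcal U(\mathsf c,w)$.

Let $w^\circ$ be $w$ with its first count replaced by $0$. We say that $w$ *leads to* an inner cell $\mathsf c'$ if all its counts are at most $N$ and
$$
v(w^\circ)+[0,(N+M)a^{N-1}]\subset\mathsf c'.
$$
This implies $\psi_w([0,M))\subset\mathsf c'$. Let $\mathcal U(\mathsf c,\mathsf c')$ be the union of $\mathcal U(\mathsf c,w)$ over these words. We *retain* the pair $(\mathsf c,\mathsf c')$ if this union has measure at least $e^{-\epsilon_0N}$.

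For a retained pair, let $\mu_{\mathsf c,\mathsf c'}$ be the law of $v(w)$ when the uniforms are conditioned to lie in $\mathcal U(\mathsf c,\mathsf c')$. Since $v$ is injective on $\mathsf Y^N$, this law has entropy at least $N(h-2\epsilon_0)$. It also has two atoms at distance $a^{N-1}$, obtained by setting the first count to $0$ and to $1$. These laws form our set $\mathcal M$, which is the same for all kernels in $\mathcal G_J$.

**Step 2: conditional independence.** Take a stationary chain with any kernel in $\mathcal G_J$. For $i<0$, block $i$ consists of the times in $[iN,(i+1)N)$. Let $U^i$ be its uniforms, $W_i$ its word, and $\mathsf c_i$ the cell of $X_{iN}$. Its *output* is $O_i=(W_i,\mathsf c_{i+1})$.

Call $i\le0$ a *cut* if $\mathsf c_i$ is inner and, for the given uniforms, every starting point in $\mathsf c_i$ produces the same outputs $O_i,\dots,O_{-1}$. Call block $i$ *free* if $(\mathsf c_i,\mathsf c_{i+1})$ is retained, $U^i\in\mathcal U(\mathsf c_i,\mathsf c_{i+1})$, and $i+1$ is a cut. In that case $i$ is also a cut.

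Replace the uniforms of a free block $i$ by any element of $\mathcal U(\mathsf c_i,\mathsf c_{i+1})$. No cell and no other word changes. The cuts $j\ge i$ are unchanged. An index $j<i$ with an inner cell is a cut exactly when $O_j,\dots,O_{i-1}$ are constant on $\mathsf c_j$, so these cuts are unchanged too. Hence the set of free blocks is unchanged.

Condition on $X_{-nN}$ and, among the last $n$ blocks, on the cells, the set of free blocks, and the uniforms of the other blocks. By the preceding paragraph, the uniforms of the free blocks range over a product set. The values $v(W_i)$ of the free blocks are therefore independent, with laws $\mu_{\mathsf c_i,\mathsf c_{i+1}}$.

**Step 3: most blocks are free.** We define three kinds of *defect* on a range of blocks $i,\dots,j$. Each is determined by the end of block $j$. We show that each has probability at most $\zeta^{j-i+1}$ given the past before block $i$.

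*(a) The cell $\mathsf c_i$ is inner and $\mathsf c_{i+1},\dots,\mathsf c_{j+1}$ are outer.* For large $M$ and $N$, we have $\mathbb E_xX_N\le a^Nx+C\le\zeta(x\vee M)$. Iteration and Markov's inequality give the bound.

*(b) The cell $\mathsf c_{i+1}$ is inner, and $O_j$, with $j\ge i+1$, is the first output that is not constant on it.* As long as their counts agree, trajectories from this cell are within $ra^k$ of each other after $k$ steps. Take $b=a^N\le r$, and apply (2) from time $iN$, together with (3). The probability is at most
$$
Cr^\gamma b^{\gamma(j-i-1)}+C_{M,r}\,b^{\gamma(j-i)}.
$$
The first term accounts for a differing count, and the second for a differing final cell. Choose $r$ small, then $N$ large.

*(c) We have $j=i+1$, and $\mathsf c_j,\mathsf c_{j+1}$ are inner, but this pair is not retained or $U^j\notin\mathcal U(\mathsf c_j,\mathsf c_{j+1})$.* One of the following then occurs.

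- The word is not constant on $\mathsf c_j$, or a trajectory from $\mathsf c_j$ meets $J$. This has probability at most $Cr^\gamma+CN|J|^\gamma$.
- A count exceeds $N$, or the final state is within $(N+M)a^{N-1}$ of a cell boundary. This probability tends to zero as $N\to\infty$, by (A-1) and (2).
- The uniforms were removed by trimming. This probability tends to zero by (6), applied to $G$ from one point of each inner cell.
- The uniforms lie in $\mathcal U(\mathsf c_j,\mathsf c')$ for a pair that is not retained. This has probability at most $C_{M,r}e^{-\epsilon_0N}$.

Our order of choices makes the total at most $\zeta^2$.

Every non-free block lies in $[i,j+1]$ for some defect on $i,\dots,j$. An interval $I$ of blocks arises in this way with conditional probability at most $3\zeta^{|I|/2}$. Suppose that all the blocks of a finite set $A$ are non-free. A minimal cover of $A$ by such intervals splits into two families of disjoint intervals, one of which has total length at least $|A|/2$. Successive conditioning gives, for small $\zeta$,
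$$
\mathbb P(\text{no block of }A\text{ is free})
\le\zeta^{|A|/8}\Big(1+3\sum_{k\ge1}k\zeta^{k/4}\Big)^{|A|}
\le(2\zeta^{1/8})^{|A|}.
$$
For $\zeta$ small in terms of $\rho$, a union bound yields
$$
\mathbb P(\text{more than }\rho|A|\text{ blocks of }A\text{ are non-free})\le4^{-|A|}. \tag{7}
$$

**Step 4: smoothing.** We have $X_0=b^nX_{-nN}+\sum_{i<n}b^iv(W_{-1-i})$. Under the conditioning of Step 2, its law is a translate of $\nu*\nu_0$. Here $\nu_0$ collects the free terms with $K\mid i$, and $\nu$ collects the other free terms.

By (7), except with probability $Ce^{-cn}$, at most a proportion $\eta/2$ of the multiples of $K$ are non-free. Each $\mu\in\mathcal M$ satisfies $|\hat\mu(u)|\le1-c\|ua^{N-1}\|^2$, where $\hat\mu(u)=\int e^{2\pi iux}\mu(dx)$. Applying (E-2) with $NK$ in place of $N$, we get
$$
|\hat\nu_0(u)|\le Ce^{-c_0n}\qquad\text{for }b^{-n}\le|u|\le2b^{-n-1}. \tag{8}
$$

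Apply Lemma 4 to $\nu$, with $\rho'=2/K$ and $\epsilon=c_0$. Take for $l$ a multiple of $K$ larger than $1/\epsilon_1$. A poor window contains more than $\rho l$ non-free blocks. By (7), the hypothesis of Lemma 4 therefore fails with probability at most $2^{n/l}4^{-\epsilon_1n}$.

When the hypothesis holds, remove the grid intervals of length $b^n$ whose $\nu$-mass exceeds $e^{c_0n}b^n$. This removes mass at most $Ce^{-cn}$. The remainder $\nu'$ satisfies
$$
\int_{|u|\le2b^{-n-1}}|\hat\nu'(u)|^2du\le Cb^{-n}\sup_{|I|=b^n}\nu'(I)\le Ce^{c_0n}. \tag{9}
$$

Let $\varphi$ be a Schwartz function with $\hat\varphi=1$ on $[-1,1]$ and $\hat\varphi=0$ outside $[-2,2]$. Put $\varphi_n(x)=b^{-n}\varphi(b^{-n}x)$. By (8), (9) and Plancherel's identity, $(\varphi_{n+1}-\varphi_n)*\nu'*\nu_0$ has $L^2$ norm at most $Ce^{-c_0n/2}$. The measures have uniformly bounded support and $\varphi$ decays rapidly, so its $L^1$ norm is at most $Ce^{-cn}$.

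Averaging over the conditioning gives $\|(\varphi_{n+1}-\varphi_n)*\pi\|_1\le Ce^{-cn}$. Hence $\pi$ has a density $f$, with $\|f-\varphi_n*\pi\|_1\le Ce^{-cn}$. It follows that
$$
\|f(\cdot+\delta)-f\|_1\le Ce^{-cn}+C|\delta|b^{-n}.
$$
Choose $n$ with $b^n\asymp|\delta|^{1/2}$. ∎

**Lemma 6.** If $h<\chi$, there are sets $\mathcal T_n$ of at most $Ce^{-cn}a^{-n}$ words such that $(Y_{-n},\dots,Y_{-1})\in\mathcal T_n$ with stationary probability at least $1-Ce^{-cn}$.

*Proof.* Fix a small $\epsilon>0$. Let $Z=-\sum_{k<N}\ln g(X_k;Y_k)$ and $C_0=\sum_y\bar g(y)^{1/2}$. For all $x$ and $0<s\le1/2$, we have $\mathbb E_xe^{sZ}\le C_0^{2sN}$. Given $M$, (6) shows that $\mathbb E_xe^{sZ}\le e^{sN(h+\epsilon)}$ for $x\le M$, provided $N$ is large and $s$ is then small.

Run the chain from $0$ for $m$ blocks of length $N$. The sum $\sum_{i<m}X_{iN}$ is bounded by a linear combination of the $\bar Y_k$, with coefficients at most $1/(1-a)$ and total weight at most $m/(1-a)$. Except with exponentially small probability, at most $C_1m/M$ blocks therefore start above $M$, where $C_1$ does not depend on $M$ or $N$.

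Choose $M$ large. The exponential Markov inequality now shows that, except with probability $Ce^{-cm}$, the observed word has probability at least $e^{-mN(h+3\epsilon)}$. There are at most $e^{mN(h+3\epsilon)}$ such words. Take $mN=(1+\epsilon)n+O(1)$, and let $\mathcal T_n$ consist of their last $n$ counts. Lemma 3 transfers the estimate to the stationary chain. ∎

Proposition 5 proves Theorem 1(i). If $h<\chi$, the sets $v(\mathcal T_n)+[0,na^n]$ have Lebesgue measure tending to $0$ and $\pi$-measure tending to $1$. This proves (ii). ∎

### 5.5 The stationary law at its own threshold

Assume (B-1) and (B-2), and fix $a=a_\star$ and $\vartheta_\star$. Write $g_\tau$ for the kernel with threshold $\tau$, $\pi_\tau$ for its stationary law, and $F_\tau$ for the distribution function of $\pi_\tau$.

**Proposition 7.** The following assertions hold for almost every $\tau$, under the stationary law with threshold $\tau$.

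(i) If $h<\chi$, then $\pi_\tau([\tau-\delta,\tau+\delta])=O(\delta^{1+c})$ as $\delta\to0$, for some $c>0$.

(ii) If $h>\chi$, there is a finite measure $\varrho$ on the pasts $(Y_{-j})_{j\ge1}$ such that
$$
\delta^{-1}\mathbb P(A,\ X_0-\tau\in\delta I)\to\varrho(A)|I|\qquad(\delta\downarrow0) \tag{10}
$$
for every bounded interval $I$ and every event $A$ depending on finitely many past counts. Moreover, $\varrho(Y_{-1}=\dots=Y_{-m}=0)>0$ for all $m$. Finally, set
$$
M_j=\sup_{\delta>0}\delta^{-1}\mathbb P(Y_{-j}>j^2,\ |X_0-\tau|\le\delta),
$$
with the condition on $Y_{-j}$ omitted when $j=0$. Then
$$
\sum_{j\ge0}R^jM_j<\infty\qquad\text{for every }R>0. \tag{11}
$$

*Proof.* Discard the countably many fixed points of the maps $\psi_w$, with $w$ nonempty. Let $\tau_0$ be a remaining threshold with $h\ne\chi$. By a countable covering, it suffices to prove the corresponding conclusion for almost every $\tau$ in some interval $J$ around $\tau_0$.

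**Step 1: an envelope.** Let $P_\tau$ be the law of $n$ steps with threshold $\tau$, started from $\pi_{\tau_0}$. Let $P^J$ be the measure obtained on replacing $g_\tau$ by $g^J=\sup_{\tau\in J}g_\tau$. It dominates every $P_\tau$ with $\tau\in J$.

By (B-1), for some $s>0$, the sum $\sum_y(g^J)^{1+s}g_{\tau_0}^{-s}$ is at most a constant $C_1$ independent of $J$. It equals $1$ at states outside $J$.

Given $R$, only finitely many words of length at most $R$ satisfy $v(w)\le\tau_0+1$, and none fixes $\tau_0$. For short $J$, visits to $J$ are thus at least $R$ steps apart. The $(1+s)$-th moment of $dP^J/dP_{\tau_0}$ is then at most $C_1^{n/R+1}$. Hölder's inequality shows that, for any $\epsilon>0$ and $J$ short enough,
$$
P^J(A)\le Ce^{\epsilon n}P_{\tau_0}(A)^{s/(1+s)}\qquad\text{for every event }A. \tag{12}
$$

**Step 2: proof of (i).** Run the chain for $m=C_2n$ steps, with $C_2$ so large that the error in (5) is $O(a^{3n})$. Let $A$ be the event that the last $n$ counts are not in $\mathcal T_n$, or that $X_{m-n}>n$. By Lemma 6 and (12), $P^J(A)\le Ce^{-cn}$ for short $J$. Hence
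$$
\int_JP_\tau(A,\ |X_m-\tau|\le a^n)\,d\tau\le2a^nP^J(A)\le Ca^ne^{-cn}.
$$
Outside $A$, the inequality $|X_m-\tau|\le a^n$ forces $\tau$ to lie within $(n+1)a^n$ of $v(\mathcal T_n)$. These sets of thresholds have summable Lebesgue measures. Markov's inequality and the Borel–Cantelli lemma give (i).

**Step 3: difference quotients.** Now let $h>\chi$ at $\tau_0$, and put
$$
q_\delta(\tau,x)=\frac{F_\tau(x+\delta)-F_\tau(x)}{\delta}.
$$
We claim that, for short $J$, uniformly over affine maps $T$ with slope in $(0,1]$,
$$
\int_{T^{-1}J}|q_\delta(Tx,x)-q_{\delta'}(Tx,x)|\,dx\le C|\delta|^c
\qquad\text{if }|\delta|/3\le|\delta'|\le|\delta|\le1. \tag{13}
$$

Let $c_1\le1$ be the exponent in Proposition 5, and put $r=|\delta|^{c_1/2}$. Let $[\tau]$ be the rounding of $\tau$ to a grid of mesh $r$ in $J$. If $Tx$ is replaced by $[Tx]$ in the integrand, Proposition 5 bounds the integral by $Cr^{-1}|\delta|^{c_1}=C|\delta|^{c_1/2}$. It remains to bound the effect of this replacement.

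The range $|x|>1/|\delta|$ is negligible, because the laws $\pi_\tau$ have uniformly exponential tails. On the rest, use (5) to replace $F_\tau$ by the distribution function of $X_n$ under $P_\tau$. With $n=\lceil C_2\ln(1/|\delta|)\rceil$ and $C_2$ large, this costs $O(|\delta|)$ after integration.

A path has the same probability under $P_{Tx}$ and $P_{[Tx]}$ unless one of its states lies between these two thresholds. It contributes to the difference quotient at $x$ only if $|X_n-x|\le|\delta|$. Integrating first in $x$, we bound the effect of the replacement by $CP^J(A)$, where
$$
A=\{|X_k-TX_n|\le2r\text{ for some }k<n\}.
$$

Under $P_{\tau_0}$ the chain is stationary. Each $k$ contributes at most $Cr^c$ to $P_{\tau_0}(A)$, as the following cases show. Here $\epsilon'>0$ is a small constant.

- If the slope of $T$ is at most $\sqrt r$, then either $X_n>r^{-1/4}$ or $|X_k-T(0)|\le3r^{1/4}$. Use the tail bound and (4).
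- If the slope exceeds $\sqrt r$ and $n-k\ge\epsilon'\ln(1/r)$, condition on $X_k$. Then $X_n$ must lie in an interval of length $4\sqrt r$. Use (2).
- If $n-k<\epsilon'\ln(1/r)$, each intervening word $w$ confines $X_k$ to an interval of length $4r/(1-a)$. The word has conditional probability at most $\bar g(w)$. The total is at most $C^{n-k}r^\gamma\le Cr^{\gamma/2}$.

Thus $P_{\tau_0}(A)\le Cnr^c$. Shortening $J$ does not affect these constants, so (12) proves (13).

**Step 4: proof of (10) and (11).** Sum (13) along $\pm\delta_k$, where $\delta_k=e^{-\sqrt k}$. Since $\delta_{k+1}/\delta_k\to1$ and distribution functions are monotone, $F_{Tx}$ is differentiable at $x$ for almost every $x\in T^{-1}J$. Call the derivative $f_T(x)$. Uniformly in $T$, we also have
$$
\int_{T^{-1}J}\sup_{0<|\delta|\le1}q_\delta(Tx,x)\,dx\le C,\qquad
\int_{T^{-1}J}|q_{\delta_k}(Tx,x)-f_T(x)|\,dx\to0. \tag{14}
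$$

Apply this to $T=\psi_w$ for every word $w$. Let $j$ be the length of $w$, let $x_w=\psi_w^{-1}(\tau)$, and let $p_w(x)$ be the probability of observing $w$ from $x$. If $x_w>0$, then $p_w$ is continuous at $x_w$, because $\tau$ is not a fixed point of any nonempty word. Hence (10) holds for the event that the last $j$ counts form $w$, with
$$
\varrho(w)=a^{-j}p_w(x_w)f_{\psi_w}(x_w).
$$
If $x_w<0$, the limit is zero. The case $x_w=0$ concerns only countably many $\tau$. The inequality $X_0\le\tau+1$ bounds each past count, so only finite sums occur and these masses are consistent. They define $\varrho$ and give (10).

The same change of variables, together with (14) and $p_w\le\bar g(w)$, gives
$$
\int_JM_j\,d\tau\le Ca^{-j}\sum_{w:\,w_1>j^2}\bar g(w)\le C^{j+1}e^{-j^2/D}
$$
for $j\ge1$. Likewise, $\int_JM_0\,d\tau\le C$. This proves (11).

**Step 5: positivity.** Suppose that $\varrho(Y_{-1}=\dots=Y_{-m}=0)$ vanishes on a set of thresholds of positive measure. Let $\tau'$ be a density point of this set, interior to $J$. For $j>m$, let $w$ consist of the count $\lfloor\tau'a^{-j}\rfloor$ followed by $j$ zeros, and put $T=\psi_w$. For fixed $M$, this map sends $[0,M]$ to within $O(a^j)$ of $\tau'$.

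Two chains with the same start and uniforms coincide until the first one enters the interval between their thresholds. By (4) and (5), $\tau\mapsto F_\tau$ is therefore continuous in the uniform norm. We can thus fix $M$ and $k$ such that, for all large $j$,
$$
\int_0^Mq_{\delta_k}(Tx,x)\,dx\ge\tfrac12,
$$
while the second integral in (14) is at most $1/4$. Since $q_{\delta_k}\le1/\delta_k$, the function $f_T$ is positive on a subset of $[0,M]$ of measure at least $\delta_k/4$.

It follows that $\varrho(w)>0$ on a set of thresholds of measure at least $ca^j$, within $Ca^j$ of $\tau'$. As $w$ ends with $m$ zeros, this contradicts the choice of $\tau'$. ∎

### 5.6 Proof of Theorem 2

For $a\in[a_1,a_2]$, write $X_k(a)=\sum_{j\ge1}a^{j-1}Y_{k-j}$.

**Step 1: $X_0(a)$ has no atom.** If $X_0(a)$ belongs to the set of atoms of its law, then almost surely so does $X_1(a)$. By ergodicity, a law with an atom would be purely atomic.

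Continue the same stationary past once with $Y_0=0$ and once with $Y_0=1$. By Lemma 3, all later counts agree with probability at least $c$. On that event, the two values of $X_n(a)$ differ by exactly $a^{n-1}$. Each continuation has a law bounded by $1/\kappa_0$ times the stationary law. If $X_0(a)$ were purely atomic, both values would therefore lie in a fixed finite set with probability greater than $1-c$. This is impossible for large $n$.

**Step 2: Wald's argument.** By Step 1, for each $\theta$, the ratio
$$
\ln\frac{g^\theta(X_0(a);Y_0)}{g^{\theta_\star}(X_0(a_\star);Y_0)}
$$
is almost surely continuous at $\theta$, jointly with a perturbation of the state. It is bounded by $D(1+Y_0)$. The initialization changes the state at time $k$ by $O(a_2^k)$, uniformly in $a$.

Apply the ergodic theorem to suprema over small balls, and use compactness. This gives $n^{-1}\mathsf L_n(\hat\theta_n)\to-h$. It also shows that $\hat\theta_n$ approaches the closed set of $\theta$ for which
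$$
g^\theta(X_0(a);\cdot)=g^{\theta_\star}(X_0(a_\star);\cdot)\quad\text{almost surely}. \tag{15}
$$

**Step 3: identification.** Since $g\ge\underline g>0$, (15) extends to every finitely supported past at which neither state equals its threshold. Take a single count $y$ at lag $j+1$. Then $g^\theta(a^jy;\cdot)=g^{\theta_\star}(a_\star^jy;\cdot)$ for all but at most two integers $y$.

By (B-3), for large $j$ the right side jumps by a fixed amount as $y$ crosses $\tau_\star a_\star^{-j}$. By (B-2), the left side can do so only as $y$ crosses $\tau a^{-j}$. Hence $\tau a^{-j}-\tau_\star a_\star^{-j}$ is bounded, which forces $(a,\tau)=(a_\star,\tau_\star)$. The points $a_\star^jy$ are dense in $\mathbb R_+$, so $\theta\in\Theta_\star$. ∎

### 5.7 Proof of Theorem 3

**Step 1: undetectable sequences.** Let $|\tau-\tau_\star|\le\delta$. Start chains with these two thresholds at time $1-n$, from a common state with law $\pi_{\tau_\star}$ and with the same uniforms. By Lemma 3, the total variation distance in Section 3.3 is at most
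$$
2n\,\pi_{\tau_\star}([\tau_\star-\delta,\tau_\star+\delta])+Ce^{-cn}. \tag{16}
$$
Proposition 7 now gives (ii) and the last assertion of (i).

For (iii), put $s=\kappa/4$, and let $a=a_\star$ be so small that $\sum_y\bar g(y)^s\le a^{-1/2}$. Let $\Psi_n(\tau)$ be the sum of $\bar g(w)$ over the words of length $n$ with $|v(w)-\tau|\le2n^2a^n$. Then
$$
\pi_\tau([\tau-a^n,\tau+a^n])\le\Psi_n(\tau)+Ce^{-cn^2},\qquad
\int\Psi_n(\tau)^s\,d\tau\le4n^2a^{n/2}.
$$
For almost every $\tau$, it follows that $\Psi_n(\tau)\le a^{n/(3s)}$ for large $n$. With $\delta=n^{-\kappa}$, the bound (16) is then $O(n^{-1/3})$.

It remains to prove the rate in (i). Assume that Proposition 7(ii) holds at $\tau_\star$.

**Step 2: reduction to the regime labels.** Put $\delta(\theta)=|(a-a_\star,\tau-\tau_\star)|$. Given a past with state $X(a)$ and a current count $y$, set $R^\theta=\mathbf 1\{X(a)>\tau\}$, $R^\star=R^{\theta_\star}$, and
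$$
Z(\theta)=\ln\frac{f^\vartheta_{R^\theta}(X(a);y)}{f^\vartheta_{R^\star}(X(a);y)}.
$$
Let $Z_k(\theta)$ be its value at time $k$, with the unobserved counts replaced by zeros. By the mean value theorem,
$$
\mathsf L_n(\theta)-\mathsf L_n(a_\star,\tau_\star,\vartheta)=\sum_{k=1}^nZ_k(\theta)+(a-a_\star)S_n(\theta).
$$
Here $S_n(\theta)$ is the sum of the terms $\partial_x\ln f^\vartheta_{R^\star}(X(\tilde a);Y_k)\,\partial_aX(\tilde a)$, for some $\tilde a$ between $a$ and $a_\star$.

On $\Theta_\star$, the stationary versions of these terms have conditional mean zero. They are continuous in $(\tilde a,\vartheta)$ and have an integrable envelope. By (4) and the Borel–Cantelli lemma, the initialization changes only finitely many labels $R^\star$. Theorem 2 and the ergodic theorem therefore give $S_n(\hat\theta_n)=o(n)$ almost surely. Hence
$$
\sum_{k=1}^nZ_k(\hat\theta_n)\ge-1-o(n)\,\delta(\hat\theta_n). \tag{17}
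$$

**Step 3: brackets.** For small $r$, consider parameters with $(a-a_\star,\tau-\tau_\star)=ru$, where $1\le|u|\le2$. For a past, let $V$ be the largest $j$ with $Y_{-j}>j^2$, or $0$ if there is none. Write $X=X(a_\star)$ and $X'=\partial_aX(a_\star)$.

If $R^\theta\ne R^\star$, one of the two states is at most $\tau_2$, so $Y_{-j}\le\tau_2a_1^{1-j}$ for all $j$. The first two derivatives of $X(\cdot)$ are then at most $C^{V+1}$ on $[a_1,a_2]$, and
$$
|X-\tau_\star|\le C^{V+1}r. \tag{18}
$$

Put $m=\lceil\ln^2(1/r)\rceil$ and $m'=\ln^{2/3}(1/r)$. Then $\mathbb P(V>m')$ is smaller than any power of $r$, and $C^{m'+1}r\le\sqrt r$.

Let $B$ be a small ball of values of $u$. Let $\mathcal N$ be a small neighborhood of $\{\vartheta:(a_\star,\tau_\star,\vartheta)\in\Theta_\star\}$. Define $\bar Z$ as the supremum of $Z(\theta)$ over $u\in B$, $\vartheta\in\mathcal N$, and all pasts with $V\le m'$ whose last $m$ counts are the observed ones. Put $\bar Z=0$ if there is no such past. Thus $\bar Z$ depends only on $Y_{-m},\dots,Y_0$. The states of the pasts in the supremum differ from each other by $o(r)$.

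By (11) and (18), the probability that the labels differ for some choice in this supremum is $O(r)$. Therefore
$$
\mathbb E|\bar Z|+\mathbb E\bar Z^2\le Cr. \tag{19}
$$

**Step 4: the mean of a bracket.** Set
$$
\Gamma(u)=\int|u_2-u_1X'|\,d\varrho.
$$
By (10) and (11), $\varrho$ is carried by pasts with $V<\infty$ and $X=\tau_\star$, and $X'$ is $\varrho$-integrable. If the last $j$ counts vanish, then $X'\ge j\tau_\star/a_\star$. This event has positive $\varrho$-measure for every $j$, so $X'$ is not almost everywhere constant. Hence $\Gamma$ is continuous and positive on $\{1\le|u|\le2\}$.

By (11), the pasts with $V>j_0$ contribute an arbitrarily small multiple of $r$ to $\mathbb E|\bar Z|$ when $j_0$ is large. The same bound lets us approximate $\{V\le j_0\}$ by an event depending on finitely many counts. On $\{V\le j_0\}$, the derivative $X'$ is uniformly approximated by functions of finitely many counts.

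Put $z=(X-\tau_\star)/r$. For $V\le j_0$ and bounded $z$,
$$
X(a)-\tau=r(z+u_1X'-u_2)+O(r^2).
$$
Thus the labels differ when $z$ lies between $0$ and $u_2-u_1X'$, and agree otherwise. The exceptions lie in neighborhoods of these two endpoints, which shrink with $r$ and $B$.

Where the labels certainly differ, the conditional mean of $\bar Z$ is at most $-\kappa_1$, for small $r$ and $\mathcal N$. Here $\kappa_1>0$ is half the smaller of the two Kullback–Leibler divergences between the laws in (B-3). Near the endpoints, the conditional mean is bounded.

It follows from (10) that, for a sufficiently small ball $B$ around $u$,
$$
\limsup_{r\to0}r^{-1}\mathbb E\bar Z\le-\kappa_1\Gamma(u)/2.
$$
Cover the annulus by finitely many such balls. There is then $c_2>0$ such that $\mathbb E\bar Z\le-8c_2r$ for each of them and all small $r$.

**Step 5: fluctuations.** Let $\bar Z_k$ be the shift of $\bar Z$ to time $k$. It vanishes unless $|X_k-\tau_\star|\le2\sqrt r$ or $V>m'$ at that time. By (2) and (19),
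$$
\mathbb E|\bar Z_0\bar Z_k|\le Cr(\sqrt r+a_\star^k)^\gamma+O(r^2),\qquad1\le k\le2m.
$$
For $k>2m$, geometric mixing bounds the covariance by $Ce^{-c(k-m)}$. Hence $\operatorname{Var}\big(\sum_{m<k\le n}\bar Z_k\big)\le Cnr$.

We have $Z_k(\theta)\le\bar Z_k$ except when $k\le m$ or $V>m'$ at time $k$. By (2) and (18), the first kind of time contributes $O(1)$ to $\mathbb E\sum_k\sup_\theta|Z_k(\theta)|$, where the supremum is over the bracket. The second kind contributes $O(nr^2)$.

Let $r\ge1/n$, so that $m\le n/2$ for large $n$. Chebyshev's and Markov's inequalities show that, except with probability $C/(nr)+Cr$,
$$
\sum_{k=1}^nZ_k(\theta)\le-c_2n\,\delta(\theta)\qquad\text{whenever }r\le\delta(\theta)\le2r\text{ and }\vartheta\in\mathcal N.
$$
Sum over dyadic $r$ between $K/n$ and a small $r_0$. The inequality then holds throughout this range, except with probability $C/K+Cr_0$.

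By Theorem 2, eventually $\hat\vartheta_n\in\mathcal N$ and $\delta(\hat\theta_n)<r_0$. Comparing with (17) and letting $r_0\to0$, we obtain, for large $K$,
$$
\limsup_{n\to\infty}\mathbb P\big(n\,\delta(\hat\theta_n)>K\big)\le C/K.
$$
This proves (i). ∎
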